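\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WO}{\mathbf{W}_O}

\begin{document}

\title{A Convexity Proof of the Attention-Aware Distortion Formula for KV Cache Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantizing the key-value (KV) cache of a transformer saves memory but perturbs the attention output. Laus, Mayrink Verdun, Wang, Calmon, and Krahmer showed that, for white quantization noise, the mean squared output error equals a key term plus a value term, up to a higher-order remainder. Their proof differentiates the softmax three times and estimates the resulting error terms one by one. We give a short proof that does not expand the softmax. We write the remainder exactly in terms of a scalar gain and bound this gain from both sides using the convexity of $z^{-2}$. One estimate then covers both keys and values, and it yields the full theorem with the explicit constant $16$. A further short argument replaces the $\ell_1$ norm of the query in the remainder by its Euclidean norm.
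\end{abstract}

\section{Introduction}
The error of a quantizer is commonly modeled as additive white noise \cite{bennett,gray}. The model is convenient because a linear system turns white noise into a mean squared error that is a weighted sum of the noise variances. The weights tell the designer where additional bits are most useful.

The same question arises for large language models, which store the keys and values of earlier tokens in a KV cache and often quantize it to save memory. Here, however, the system that reads the quantized data is attention \cite{vaswani}, which is not linear. Key errors pass through a softmax, whose normalization couples all tokens, and the perturbed weights then multiply the value errors.

Laus et al.\ \cite[Theorem~1]{laus} proved that the weighted-sum description survives up to a controlled remainder, and they built a bit allocation scheme on this result. Their proof splits the output error into three parts and treats the six terms of its square. It then splits the key part into three Taylor components and treats the six terms of that square as well. The Taylor remainder requires a separate lemma on the third derivative of the softmax.

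We show that these steps can be avoided. Conditioning on the key errors separates keys from values exactly. The identity $e^x-1=x\int_0^1e^{sx}\,ds$ then shows that the true distortion is the claimed formula with a positive random gain inserted into each summand. Every such gain is the inverse square of an average of exponentials. It therefore lies between a tangent line and the bound from Jensen's inequality, and the linear terms of both bounds cancel because the noise is symmetric.

In summary, this paper provides the following.
\begin{itemize}
\item A self-contained proof of \cite[Theorem~1]{laus} from one exact identity and one convexity estimate (Appendix~\ref{app:main}).
\item Explicit constants and, for small noise, a sharper remainder bound whose two terms are both of the right order.
\item A version of the theorem in which the remainder depends on the query only through its Euclidean norm.
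\end{itemize}

\section{Related Work}
\subsection{KV Cache Compression}
KIVI \cite{kivi} and KVQuant \cite{kvquant} adapt scalar quantizers to the statistics of the cached keys and values. Attention-Aware Transform Coding \cite{laus} and Trans-KV \cite{wu} distribute bits according to their predicted effect on the attention output. ReadKV \cite{bhandari} chooses the precision at query time. It weights value errors by the squared attention weights of the \emph{quantized} keys, which are also the weights produced by our conditioning step.

\subsection{Theoretical Analyses of the Attention Error}
The closest work is \cite{laus}, which to our knowledge contains the only earlier proof of the theorem. Besides the model and the statement, we keep three of its ideas: centering the values at the output, using symmetry to remove odd orders, and treating large noise by a crude bound.

Several other works obtain the leading terms or parts of them. QAQ \cite{qaq} derives a query-weighted sensitivity for the keys, and HeadQ \cite{headq} uses squared attention weights as a surrogate for the values. Wu \cite[Section~3.2]{wu} computes both terms for the linearized output. That computation does not bound the linearization error, which is the main difficulty in the theorem.

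For the nonlinear error, Calver \cite{calver} gives worst-case bounds, and Huang et al.\ \cite{huang} give exact formulas for prescribed key and value edits. Tuncer et al.\ \cite{tuncer} apply Jensen's inequality to the exponential to show that key noise inflates the expected softmax normalizer. We apply it to the inverse square of the normalizer, which is what enters the squared error.

\subsection{Ratio Estimation}
Our tools are classical. The perturbed output is a ratio of two random sums, and centering its numerator is the usual first step in the analysis of ratio estimators \cite[Chapter~6]{cochran}. Averaging over a noise vector and its negative is the method of antithetic variates \cite{hammersley}. Proposition~\ref{prop:euclid}, but not the main proof, also uses a standard bound on exponential moments in the style of Hoeffding \cite{hoeffding}.

\section{Preliminaries}
We follow the notation of \cite{laus}. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.

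\subsection{Attention and the KV Cache}
Fix a query $q\in\mathbb{R}^{d_k}$, keys $k_1,\dots,k_T\in\mathbb{R}^{d_k}$, and values $v_1,\dots,v_T\in\mathbb{R}^{d_v}$, the latter written as rows. Let $\WO$ be the output projection and $\mathbf{W}_{O_c}$ its $c$-th row. As in the proof in \cite{laus}, the logits are $q^\top k_i$, so the usual factor $1/\sqrt{d_k}$ is part of $q$.

\begin{definition}[Single decode-step attention]
The attention weights and the attention output are
\[
a_i=\frac{\exp(q^\top k_i)}{\sum_j\exp(q^\top k_j)},
\qquad
o=\sum_{i=1}^T a_i\,v_i\WO .
\]
\end{definition}

\subsection{Quantization of the KV Cache}
A quantized cache holds $k_i+\delta k_i$ and $v_i+\delta v_i$ in place of $k_i$ and $v_i$. We write $\hat a_i$ and $\hat o$ for the weights and the output computed from it. The largest error variances over tokens $i$ and channels $c$ are assumed finite and are denoted by
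\[
\sigma_K^2:=\max_{i,c}\E[(\delta k_{ic})^2],
\qquad
\sigma_V^2:=\max_{i,c}\E[(\delta v_{ic})^2].
\]

\begin{definition}[Attention output distortion]
The distortion is $D:=\E\|o-\hat o\|^2$, where the expectation is over the quantization errors.
\end{definition}

\section{The Distortion Formula via Convexity}
We now state the theorem, outline its proof, and discuss what the proof shows about the remainder.

\subsection{Derivation of the Formula}
The two hypotheses are those of \cite{laus}.

\begin{assumption}[White noise]\label{ass:white}
The random variables $\delta k_{ic}$ and $\delta v_{ic}$, taken over all $i$ and $c$, are mutually independent, and each is symmetric about zero.
\end{assumption}

\begin{assumption}[Bounded key error]\label{ass:bounded}
For some $\kappa\ge1$, every key error satisfies $|\delta k_{ic}|\le\kappa\sigma_K$ almost surely.
\end{assumption}

\begin{theorem}[Attention output distortion]\label{thm:main}
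Under Assumptions~\ref{ass:white} and~\ref{ass:bounded}, set $A_0:=\kappa\|q\|_1\sigma_K$ and $D_o:=\max_i\|v_i\WO-o\|^2$. Then $D=D_K+D_V+R$, where
\begin{align*}
D_K&=\sum_{i,c}a_i^2\,\|v_i\WO-o\|^2\,q_c^2\,\E[(\delta k_{ic})^2],\\
D_V&=\sum_{i,c}a_i^2\,\E[(\delta v_{ic})^2]\,\|\mathbf{W}_{O_c}\|^2,
\end{align*}
and, with $C=16$,
\begin{align}
|R|\le{}&C\,\|q\|^2\|\WO\|_F^2\,\sigma_K^2\sigma_V^2\notag\\
&+C\,\bigl(A_0^3\,\|\WO\|_F^2\,\sigma_V^2+D_oA_0^4\bigr).\label{eq:main}
\end{align}
If $A_0\le1/2$, then moreover
\begin{equation}\label{eq:sharp}
|R|\le12\,\|q\|^2\sigma_K^2\,\bigl(D_V+D_oA_0^2\bigr).
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]
The decomposition together with \eqref{eq:main}, for an unspecified absolute constant $C$, is \cite[Theorem~1]{laus}. The value of $C$ and the bound \eqref{eq:sharp} are by-products of the new proof.
\end{remark}

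We first give the idea. The complete argument is in Appendix~\ref{app:main}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
Let $\alpha_i=q^\top\delta k_i$ be the logit errors and $u_i=v_i\WO-o$ the centered values. The perturbed weights are $\hat a_i=a_ie^{\alpha_i}/Z$, where $Z$ is the normalizer.

First, given the key errors, the output error has conditional mean
\[
\sum_i\hat a_iu_i=\sum_ia_i\alpha_iu_i\int_0^1\frac{e^{s\alpha_i}}{Z}\,ds ,
\]
and its conditional variance is $D_V$ with $\hat a_i$ in place of $a_i$. So $D$ would equal $D_K+D_V$ if all the gains $G=e^{s\alpha_i+t\alpha_j}/Z^2$, for $s,t\in[0,1]$, were equal to one.

Second, each gain has the form $(\sum_\ell a_\ell e^{y_\ell})^{-2}$ with $y_\ell$ linear in $\alpha$. By convexity of $z^{-2}$, its average over $\pm\alpha$ is within $2\sum_\ell a_\ell\sinh^2y_\ell$ of one. This is quadratic in the noise and gives \eqref{eq:sharp}.

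Finally, for $A_0>1/2$, the right-hand side of \eqref{eq:main} bounds both $D$ and $D_K+D_V$.
\renewcommand{\qedsymbol}{}
\end{proof}

\subsection{Interpretation of the Remainder}
\paragraph{Size of the two terms}
Neither term of \eqref{eq:sharp} can be improved by more than a constant factor. Take two tokens and one channel, with $q=\WO=1$, $k_1=k_2=0$, and $v_1=-v_2=1$, so that $D_o=1$. Let the two value errors have equal variance and let $\delta k_2=0$. Let $\delta k_1$ equal $\pm A$ with probability $1/(2\kappa^2)$ each, and zero otherwise. Then $A_0=A$ and $\sigma_K=A/\kappa$. Since $\hat a_1-\hat a_2=\tanh(\delta k_1/2)$, identity \eqref{eq:split} in the appendix gives
\[
R=\frac{\tanh^2(A/2)}{\kappa^2}\,D_V+\frac{\tanh^2(A/2)-A^2/4}{\kappa^2}.
\]
As $A\to0$, the two summands are asymptotic to $\sigma_K^2D_V/4$ and $-\sigma_K^2A_0^2/24$, respectively.

\paragraph{Dependence between tokens}
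The authors of \cite{laus} list independence across tokens as a limitation of their analysis. Our proof uses the independence of $\delta k_1,\dots,\delta k_T$ from one another for only two facts: $\alpha$ and $-\alpha$ have the same law, and $D_K=\E\|\sum_ia_i\alpha_iu_i\|^2$. If we assume the first fact and take the second as the definition of $D_K$, the same proof applies to key errors that are dependent across tokens. The other hypotheses and all constants stay the same.

\paragraph{Dependence on the dimension}
The quantity $A_0$ is a worst-case logit error, in which the errors of all channels align with the query. The convexity estimate holds for logit errors of any size, so it also lets us use cancellation between channels.

\begin{proposition}[Euclidean query norm]\label{prop:euclid}
Under Assumptions~\ref{ass:white} and~\ref{ass:bounded}, the bound \eqref{eq:main} holds with $C=512$ and with $A_2:=\kappa\|q\|\sigma_K$ in place of $A_0$.
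\end{proposition}

The proof is in Appendix~\ref{app:euclid}. We always have $A_2\le A_0$, and $A_2^4=A_0^4/d_k^2$ when all entries of $q$ have the same magnitude.

\section{Limitations and Future Work}
Our results concern the white-noise model, which is an idealization of deterministic rounding. They are informative only when the logit errors are small, and we have not optimized the constants. The bound \eqref{eq:sharp} controls the value part of the remainder relative to $D_V$, but it controls the key part only in terms of $D_o$. For diffuse attention over many tokens, that part of the bound can exceed $D_K$. Finding conditions under which the key part is small relative to $D_K$, uniformly in $T$, is a natural next step.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\tau:=\|q\|\sigma_K\le A_0$ and $\nu:=\|\WO\|_F^2\sigma_V^2$, and let
\[
u_i:=v_i\WO-o,\quad
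\alpha_i:=q^\top\delta k_i,\quad
\nu_i:=\E\|\delta v_i\WO\|^2 .
\]
By the assumptions, the $\alpha_i$ are independent and symmetric, $|\alpha_i|\le A_0$ almost surely, and
\begin{align*}
\E[\alpha_i^2]&=\sum_cq_c^2\,\E[(\delta k_{ic})^2]\le\tau^2,\\
\nu_i&=\sum_c\E[(\delta v_{ic})^2]\,\|\mathbf{W}_{O_c}\|^2\le\nu .
\end{align*}
Since $\E[\alpha_i\alpha_j]=0$ for $i\ne j$, the leading terms are
\begin{equation}\label{eq:leading}
\begin{aligned}
D_K&=\sum_{i,j}a_ia_j\langle u_i,u_j\rangle\,\E[\alpha_i\alpha_j]\le\tau^2D_o,\\
D_V&=\sum_ia_i^2\nu_i\le\nu .
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Step 1: An exact formula for the remainder.}
The weights $\hat a_i$ sum to one, so
\[
\hat o-o=\sum_i\hat a_iu_i+\sum_i\hat a_i\,\delta v_i\WO .
\]
Given the key errors, the $\hat a_i$ are fixed and the $\delta v_i$ are independent with mean zero. Hence
\begin{equation}\label{eq:split}
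D=\E\Bigl\|\sum_i\hat a_iu_i\Bigr\|^2+\sum_i\nu_i\,\E[\hat a_i^2]\le D_o+\nu .
\end{equation}
We have $\hat a_i=a_ie^{\alpha_i}/Z$ with $Z:=\sum_\ell a_\ell e^{\alpha_\ell}$. Because $\sum_ia_iu_i=0$,
\[
\sum_i\hat a_iu_i
=\sum_ia_iu_i\frac{e^{\alpha_i}-1}{Z}
=\sum_ia_i\alpha_iu_i\int_0^1\frac{e^{s\alpha_i}}{Z}\,ds .
\]
For $s,t\in[0,1]$, define the gain $G_{ij}^{s,t}:=e^{s\alpha_i+t\alpha_j}/Z^2$, so that $\hat a_i^2=a_i^2G_{ii}^{1,1}$. Substituting into \eqref{eq:split} and subtracting \eqref{eq:leading} gives
\begin{align}
R={}&\sum_{i,j}a_ia_j\langle u_i,u_j\rangle
\int_0^1\!\!\int_0^1\E\bigl[\alpha_i\alpha_j(G_{ij}^{s,t}-1)\bigr]\,ds\,dt\notag\\
&+\sum_ia_i^2\nu_i\,\E\bigl[G_{ii}^{1,1}-1\bigr].\label{eq:exact}
\end{align}

\medskip
\noindent\textbf{Step 2: Bounding the gain by convexity.}
Fix $i,j,s,t$ and regard $G=G_{ij}^{s,t}$ as a function of $\alpha$. The vectors $\alpha$ and $-\alpha$ have the same law, and $\alpha_i\alpha_j$ is even in $\alpha$. In both lines of \eqref{eq:exact}, we may therefore replace $G$ by its even part
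\[
\bar G:=\tfrac12\bigl(G(\alpha)+G(-\alpha)\bigr).
\]
Moving the numerator of $G$ into the denominator, we get
\[
G=\Bigl(\sum_\ell a_\ell e^{y_\ell}\Bigr)^{-2},
\qquad
y_\ell:=\alpha_\ell-\frac{s\alpha_i+t\alpha_j}{2}.
\]
The function $z^{-2}$ is convex for $z>0$. Its tangent $3-2z$ at $z=1$ gives a lower bound, and Jensen's inequality gives an upper bound:
\[
3-2\sum_\ell a_\ell e^{y_\ell}\;\le\;G\;\le\;\sum_\ell a_\ell e^{-2y_\ell}.
\]
Changing the sign of $\alpha$ changes the sign of every $y_\ell$. Averaging over the two signs yields
\[
-2\sum_\ell a_\ell(\cosh y_\ell-1)\le\bar G-1\le\sum_\ell a_\ell(\cosh2y_\ell-1).
\]
As $\cosh y-1\le\cosh^2y-1=\sinh^2y$ and $\cosh2y-1=2\sinh^2y$, it follows that
\begin{equation}\label{eq:gain}
|\bar G-1|\le2\sum_\ell a_\ell\sinh^2y_\ell .
\end{equation}

\medskip
\noindent\textbf{Conclusion:}
Suppose that $A_0\le1/2$. Then $|y_\ell|\le2A_0\le1$, so $2\sinh^2y_\ell\le2\sinh^2(1)\,y_\ell^2\le3y_\ell^2$. The triangle inequality in $L^2$ gives $\E[y_\ell^2]\le4\tau^2$. By \eqref{eq:gain}, every gain thus satisfies $\E|\bar G-1|\le12\tau^2$. We insert this into \eqref{eq:exact} and use $|\langle u_i,u_j\rangle|\le D_o$, $|\alpha_i\alpha_j|\le A_0^2$, and $\sum_{i,j}a_ia_j=1$ to obtain
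\[
|R|\le12\,\tau^2\bigl(D_oA_0^2+D_V\bigr).
\]
This is \eqref{eq:sharp}. It implies \eqref{eq:main} because $\tau\le A_0$ and $D_V\le\nu$.

Suppose instead that $A_0>1/2$. By \eqref{eq:leading} and \eqref{eq:split}, the nonnegative numbers $D$ and $D_K+D_V$ are both at most
\[
\max(1,\tau^2)\,D_o+\nu\le16A_0^4D_o+8A_0^3\nu .
\]
The same bound then holds for $|R|$, and \eqref{eq:main} follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:euclid}}\label{app:euclid}
This appendix is not needed for Theorem~\ref{thm:main}. We keep the notation of Appendix~\ref{app:main} and change only the concluding step.

\begin{proof}
Note that $\tau\le A_2$. If $A_2=0$, then $\alpha=0$ and $R=0$. If $A_2>1/4$, then, as above,
\[
|R|\le\max(1,\tau^2)\,D_o+\nu\le256A_2^4D_o+64A_2^3\nu .
\]
So let $0<A_2\le1/4$. Each $\alpha_i$ and each $y_\ell$ has the form $y=\sum_mb_m\alpha_m$ with deterministic $b_m$ and $\sum_m|b_m|\le2$. Such a $y$ is the sum of the independent symmetric variables $x_{mc}:=b_mq_c\,\delta k_{mc}$, which satisfy
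\[
\sum_{m,c}\E[x_{mc}^2]\le4\tau^2,
\qquad
\sum_{m,c}\|x_{mc}\|_{L^\infty}^2\le4A_2^2 .
\]
By symmetry and independence, for every real $\lambda$,
\[
\E\cosh(\lambda y)=\E e^{\lambda y}=\prod_{m,c}\E\cosh(\lambda x_{mc}).
\]

First take $\lambda=2$. We have $|2x_{mc}|\le1$ and $16\tau^2\le1$. Since $\cosh x\le1+x^2$ on $[-1,1]$,
\begin{equation}\label{eq:second}
\E[2\sinh^2y]=\E\cosh(2y)-1\le e^{16\tau^2}-1\le32\tau^2 .
\end{equation}

Next take $\lambda=1/A_2$. The inequality $\cosh x\le e^{x^2/2}$ gives $\E\cosh(y/A_2)\le e^2<8$. Put $\varepsilon:=4A_2\le1$. Convexity of $|\sinh|$ gives $|\sinh y|\le\varepsilon|\sinh(y/\varepsilon)|$, and $8\sinh^4w=\cosh4w-4\cosh2w+3\le\cosh4w$. Therefore
\begin{equation}\label{eq:fourth}
\E[\sinh^4y]\le\frac{\varepsilon^4}{8}\,\E\cosh(y/A_2)\le256A_2^4 .
\end{equation}

By \eqref{eq:gain} and \eqref{eq:second}, $\E|\bar G-1|\le32\tau^2$. By \eqref{eq:gain}, the inequality $|\alpha_i|\le|\sinh\alpha_i|$, H\"older's inequality, and \eqref{eq:fourth}, we also have $\E|\alpha_i\alpha_j(\bar G-1)|\le512A_2^4$. Inserting both bounds into \eqref{eq:exact} gives $|R|\le32\tau^2D_V+512D_oA_2^4$. Since $D_V\le\nu$, the claim follows.
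\end{proof}

\begin{thebibliography}{99}

\bibitem{bennett}
W.~R. Bennett, ``Spectra of quantized signals,'' \emph{Bell Syst. Tech. J.}, vol.~27, no.~3, pp.~446--472, 1948.

\bibitem{gray}
R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, pp.~2325--2383, 1998.

\bibitem{vaswani}
A.~Vaswani \emph{et al.}, ``Attention is all you need,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{laus}
H.~Laus, C.~Mayrink Verdun, H.~Wang, F.~du Pin Calmon, and F.~Krahmer, ``KV cache compression through the lens of transform coding,'' arXiv:2608.14191, 2026.

\bibitem{kivi}
Z.~Liu \emph{et al.}, ``KIVI: A tuning-free asymmetric 2bit quantization for KV cache,'' in \emph{Proc. Int. Conf. Machine Learning}, 2024.

\bibitem{kvquant}
C.~Hooper \emph{et al.}, ``KVQuant: Towards 10 million context length LLM inference with KV cache quantization,'' arXiv:2401.18079, 2024.

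\bibitem{wu}
Q.~Wu, ``Trans-KV: Geometry-decoupled dual-regime streaming quantization for heterogeneous long-context KV caches,'' arXiv:2612.16389, 2026.

\bibitem{bhandari}
S.~Bhandari, L.~Gretta, K.~Balasubramanian, and S.~Kasiviswanathan, ``Read what matters: Query-adaptive quantization for KV caches,'' arXiv:2610.11245, 2026.

\bibitem{qaq}
S.~Dong, W.~Cheng, J.~Qin, and W.~Wang, ``QAQ: Quality adaptive quantization for LLM KV cache,'' arXiv:2403.04643, 2024.

\bibitem{headq}
J.~L. Ruiz Williams, ``HeadQ: Model-visible distortion and score-space correction for KV-cache quantization,'' arXiv:2605.03562, 2026.

\bibitem{calver}
D.~Calver, ``Runtime-certified bounded-error quantized attention,'' arXiv:2605.20868, 2026.

\bibitem{huang}
J.~Huang, M.~Chlon, G.~Gutin, and L.~Chlon, ``Exact finite attention responses from RoPE derivatives,'' arXiv:2609.14127, 2026.

\bibitem{tuncer}
T.~Tuncer, F.~Becker, and T.~Pfeil, ``Quantized keys steal attention: Bias correction for KV-cache compression in video diffusion,'' arXiv:2605.26266, 2026.

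\bibitem{cochran}
W.~G. Cochran, \emph{Sampling Techniques}, 3rd~ed. New York: Wiley, 1977.

\bibitem{hammersley}
J.~M. Hammersley and K.~W. Morton, ``A new Monte Carlo technique: Antithetic variates,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~52, no.~3, pp.~449--475, 1956.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
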